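# Optimal Online Conformal Risk Control with Capacity-Constrained Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal risk control (OCRC) adjusts prediction sets so that their average loss approaches a target on any data sequence. When feedback is delayed by up to $d_{\max}$ rounds and only $K$ pending rounds can be tracked, the best known bound on the risk gap after $T$ rounds is $O((d_{\max}/T)^{K/(K+1)})$. We introduce phase-randomized OCRC (PR-OCRC), whose tracking policy never overflows the capacity and yields exactly unbiased threshold updates. Its risk gap is $O(d_{\max}/T)$ for every $K\ge1$, so one tracking slot attains the rate of unlimited capacity. A variant achieves this rate with no knowledge of the delays. Under stochastic delays, the median delay replaces $d_{\max}$, even if the delay distribution is unknown and has infinite mean. We prove matching lower bounds for informative policies, including one for each known delay distribution. We also show that the optimal fluctuation of the realized risk has order $\sqrt{(d_{\max}+1-K)/(KT)}$.

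## I. Introduction

### A. Context and Motivation

Online conformal prediction (OCP) [1], [2] and OCRC [3] calibrate a pre-trained model during deployment. They enlarge the prediction sets after large losses and shrink them after small ones, which controls the long-term risk without distributional assumptions.

Learning the loss of a prediction often requires a follow-up that occupies a scarce resource, such as a clinician or an annotator. Wang and Simeone [4] modeled this constraint by allowing at most $K$ predictions to await feedback at once. Their capacity-aware OCRC (CA-OCRC) selects rounds independently at random. A selected round is lost if all slots are busy, and balancing this bias against the scarcity of feedback gives the exponent $K/(K+1)$. Their guarantee recovers the unconstrained rate only when $K$ grows logarithmically with $T$.

This paper shows that the loss in the exponent is avoidable, and it identifies the costs of limited capacity that are not.

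### B. Related Work

*1) Online Conformal Prediction with Delayed Feedback:* With unlimited capacity, bounds of order $d_{\max}/T$ appear in [4]–[6]. Intermittent feedback is handled by inverse probability weighting in [7], [8]. The closest work is [4], from which we take the model, the risk gap, and the telescoping analysis of weighted updates. For immediate feedback, references [9], [10] quantify the efficiency cost of enforcing coverage. Our efficiency criterion is similar to the oracle disagreement of [9].

*2) Online Learning with Capacity Constraints:* Ryabchenko, Attias, and Roy introduced tracking capacity for regret minimization [11], [12]. Their batch scheduler [11] holds the action fixed over batches of length at least $d_{\max}/(K-1)$ and tracks one random round per batch. We borrow the idea of updating in blocks. For $K\ge2$ and known $d_{\max}$, their scheduler would also serve in our proof of the expected-risk bound. It does not cover $K=1$, and it discards at least half of the feedback whenever $K\le d_{\max}$. Doubling tricks for unknown delay parameters are used in [12], and bounds that discount a few excessive delays go back to the skipping technique of [13].

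*3) Sampling Designs:* Our tracking policy modifies Madow's systematic sampling [14]. Other randomized variants are studied in [15], and finitely dependent processes with hard spacing constraints in [16].

### C. Main Contributions

- **Phase-randomized OCRC:** We construct a tracking policy that never saturates, admits all rounds with the same probability, and forgets its past within one block.

- **Risk guarantees:** For every $K\ge1$ and all horizons simultaneously, the term $(2e+1)(d_{\max}/T)^{K/(K+1)}$ of [4] is replaced by $4(d_{\max}+1)/T$. The realized risk is also controlled with high probability (Theorem 1). Under stochastic delays, the term becomes $4\tau_K(G)/T$, where $\tau_K(G)$ is an explicit function of the delay distribution (Theorem 4).

- **Unknown delays:** Rates of order $1/T$ are retained without a known delay bound (Theorem 2) and without knowledge of the delay distribution (Theorem 5). The latter problem was left open in [4].

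- **Scaling laws:** Under arbitrary delays, we determine the trade-off among risk gap, efficiency, and capacity up to a logarithm of the efficiency level, and the realized-risk rate up to constants (Theorem 3). Under stochastic delays, $\tau_K(G)/T$ is the optimal order for every $G$ and $K$ (Theorem 6).

### D. Organization

Sec. II states the problem, and Sec. III recalls existing guarantees. Sec. IV presents PR-OCRC, which Secs. V and VI analyze under arbitrary and stochastic delays. Sec. VII concludes, and the appendices contain all proofs.

## II. Problem Formulation

### A. Setting

We adopt the model of [4]. An arbitrary sequence $(X_t,Y_t)\in\mathcal X\times\mathcal Y$ is fixed in advance. In round $t$, the predictor sees $X_t$, outputs a set $\mathcal C_t\subseteq\mathcal Y$, and incurs the loss $L_t=\mathcal L(\mathcal C_t,Y_t)\in[0,1]$.

The predictor may then evict tracked rounds and admit round $t$, provided that at most $K\ge1$ rounds are tracked afterwards. Eviction is permanent. The loss $L_t$ is revealed at the end of round $t+d_t$ if round $t$ is still tracked, and its slot is then released. Nothing is learned about untracked rounds, including their delays.

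### B. Delay Models

**Assumption 1.** One of the following holds.

(a) *Arbitrary delays:* The delays form a fixed sequence in $\{0,\dots,d_{\max}\}$, with $d_{\max}$ known. We write $D=d_{\max}+1$.

(b) *Stochastic delays:* The delays are i.i.d. on $\{0,1,\dots,\infty\}$, with survival function $G(a)=\Pr[d_t\ge a]$ not identically one.

Part (b) is more general than in [4], where the delays are bounded. The bound in part (a) is removed in Sec. V-B.

### C. Design Goal

Fix a target $\alpha\in(0,1)$, and let $v=\alpha(1-\alpha)$ and $\bar L_T=T^{-1}\sum_{t\le T}L_t$. We study the risk gap of [4] and its root-mean-square counterpart,

$$\mathrm{RiskGap}(T)=\big|\mathbb E[\bar L_T]-\alpha\big|,\qquad \mathrm{RMSGap}(T)=\sqrt{\mathbb E[(\bar L_T-\alpha)^2]}.$$

Both can be made small by mixing the uninformative sets $\emptyset$ and $\mathcal Y$. Lower bounds therefore need an efficiency requirement, which we impose on a single instance.

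The *binary instance* has a constant input, $\mathcal Y=\{0,1\}$, and loss $\mathbf 1\{Y_t\notin\mathcal C_t\}$. Its *reference labels* are i.i.d. Bernoulli$(\alpha)$, independent of the delays and of the policy's randomness. For these labels, the *oracle set* $\{0\}$ has risk exactly $\alpha$. A policy is *$\delta$-efficient* if, on the reference labels,

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Pr[\mathcal C_t\ne\{0\}]<\delta. \tag{1}$$

Under Assumption 1(a), condition (1) is required for every admissible delay sequence.

For a given policy, let $\Gamma$ be the supremum of $T\cdot\mathrm{RiskGap}(T)$ over all horizons, all binary label sequences and, under Assumption 1(a), all admissible delays. Let $\Gamma^\star(\delta)$ be the infimum of $\Gamma$ over $\delta$-efficient policies. These policies may output arbitrary sets and may know $d_{\max}$ or $G$.

## III. Background: Online Conformal Risk Control

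### A. Online Conformal Risk Control

Given a score $S_t$ and a threshold $r_t$, OCRC outputs

$$\mathcal C_t=\{y\in\mathcal Y:S_t(X_t,y)\le r_t\}. \tag{2}$$

The following standard conditions are in force throughout.

**Assumption 2.** All scores, and the initial threshold $r_1$, lie in $[0,B]$.

**Assumption 3.** For every label $y$, we have $\mathcal L(\mathcal Y,y)=0$ and $\mathcal L(\emptyset,y)=1$.

Hence $L_t=0$ if $r_t\ge B$, and $L_t=1$ if $r_t<0$. On the binary instance, we assign the scores $0$ and $B$ to the labels $0$ and $1$.

OCRC tracks every round and adds $\eta(L_t-\alpha)$ to the threshold when $L_t$ arrives, where $\eta>0$ is the learning rate. Its risk gap is at most $B/(\eta T)+D/T$ [4, Lemma 2].

### B. Capacity-Aware OCRC

For $1\le K\le d_{\max}\le T$, CA-OCRC with a tracking distribution tuned to $T$ satisfies [4, Theorem 1 and Corollary 1]

$$\mathrm{RiskGap}(T)\le\frac B{\eta T}+(2e+1)\Big(\frac{d_{\max}}T\Big)^{\frac K{K+1}}. \tag{3}$$

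For a known $G$, [4, Corollary 2] gives the same exponent with $\mathbb E[d_t]$ in place of $d_{\max}$. Theorem 2 of [4] also yields a $1/T$ rate when $\Pr[d_t<K]>0$, with a constant that grows at least as $K/\Pr[d_t<K]$.

## IV. Phase-Randomized OCRC

Admitting rounds periodically from a random start avoids saturation. However, the thresholds then depend on the start, which also determines all future admissions, so inverse probability weighting can be biased. PR-OCRC removes this dependence by slowing the sampling clock at random. Slowing cannot cause an overflow, and a uniform loss of up to one period makes the next phase independent of the past.

### A. Tracking Policy

Fix an integer *window* $m\ge1$, and set

$$k=\min\{K,m\},\qquad \kappa=\max\{1,\min\{k,m-k\}\},\qquad p=\frac{k-\kappa/2}{m}\ge\frac k{2m}.$$

Identify round $t$ with the interval $(t-1,t]$. *Block* $j$ consists of the rounds $I_j=\{(j-1)m+1,\dots,jm\}$. *Segment* $i$ is the interval $((i-1)m/\kappa,\,im/\kappa]$, so each block comprises $\kappa$ segments.

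Draw $U_0,U_1,\dots$ independently and uniformly from $[0,1)$. Let $\Phi$ be the continuous increasing function with

$$\Phi(0)=U_0,\qquad \Phi'(x)=\frac{k-\kappa U_i}{m}\quad\text{on segment } i. \tag{4}$$

A *tick* is a time $x>0$ at which $\Phi(x)$ is an integer. Since $\Phi'\le1$, round $t$ contains

$$A_t=\lfloor\Phi(t)\rfloor-\lfloor\Phi(t-1)\rfloor\in\{0,1\}$$

ticks. Round $t$ is admitted if $A_t=1$, and it is evicted in round $t+m$ if it is still pending. Its feedback is thus received exactly when $A_t=1$ and $d_t<m$.

Let the *phase* $\theta_i$ be the fractional part of $\Phi(im/\kappa)$.

**Lemma 1.** *(i) Any $m$ consecutive rounds contain at most $k$ admissions, so every prescribed admission is feasible. (ii) The phases $\theta_0,\theta_1,\dots$ are i.i.d. uniform, and the ticks in segment $i$ are determined by $(\theta_{i-1},\theta_i)$. (iii) For every $t$, $\Pr[A_t=1]=p$.*

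*Proof:* See Appendix A.

### B. Threshold Update

Under Assumption 1(a), set $m=D$ and $g=0$. Under Assumption 1(b), choose $m$ with $G(m)<1$ and set $g=G(m)$.

Let $n_j$ be the number of rounds admitted in block $j$, and let $N_j$ be the number of these whose feedback is received. For $t\in I_j$, define

$$w_t=\frac{A_t\mathbf 1\{d_t<m\}}{p}\cdot\frac{n_j}{N_j(1-g^{n_j})}, \tag{5}$$

with $w_t=0$ if $N_j=0$. Under Assumption 1(a), this reduces to $w_t=A_t/p$. Under Assumption 1(b), dividing by $N_j$ caps the total weight of a block without introducing bias.

PR-OCRC uses the set (2) with $r_t=\rho_j$ throughout block $j$, where

$$\rho_1=\rho_2=r_1,\qquad \rho_{j+2}=\rho_{j+1}+\eta Z_j,\qquad Z_j=\sum_{t\in I_j}w_t(L_t-\alpha). \tag{6}$$

Every round admitted in block $j$ has delivered its feedback or timed out by the end of block $j+1$, so (6) is causal.

Let $\mathcal F_j=\sigma(\theta_0,\dots,\theta_{j\kappa},d_1,\dots,d_{jm})$ for $j\ge1$, and let $\mathcal F_j$ be trivial for $j\le0$.

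**Lemma 2.** *Under Assumption 1, for $t\in I_j$, the variables $r_t$ and $L_t$ are $\mathcal F_{j-2}$-measurable, and*

$$\mathbb E[w_t\mid\mathcal F_{j-2}]=1,\qquad \sum_{t\in I_j}w_t\le W:=\frac{2m}{1-g^k}. \tag{7}$$

*Proof:* See Appendix A.

PR-OCRC never overrides (2) with a trivial set, and it retains the efficiency guarantee of delayed gradient descent.

**Proposition 1.** *Under Assumption 1, for every $r\in[0,B]$,*

$$\mathbb E\sum_{t\le T}(\alpha-L_t)(r_t-r)\le\frac{B^2}{2\eta}+\frac32\eta WT\big(v+\mathrm{RiskGap}(T)\big). \tag{8}$$

*Proof:* See Appendix A.

For the miscoverage loss, the left side of (8) dominates the pinball regret against $r$. Under Assumption 1(a), the choice $\eta=B/\sqrt{DT}$ bounds it by $O(B\sqrt{DT})$, the usual order for delayed learning with unlimited capacity [17].

## V. Theoretical Results under Arbitrary Delays

### A. Risk Guarantee

**Theorem 1 (Risk bound under arbitrary delays).** *Under Assumption 1(a), for every $K\ge1$, every data sequence, and every $T\ge1$, PR-OCRC satisfies*

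$$\mathrm{RiskGap}(T)\le\varepsilon_T:=\frac B{\eta T}+\frac{4(d_{\max}+1)}T. \tag{9}$$

*If $K\le d_{\max}$, it also satisfies*

$$\mathrm{RMSGap}(T)\le\varepsilon_T+16\sqrt{\frac{D-K}{KT}}, \tag{10}$$

*and, for any $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$|\bar L_T-\alpha|\le\varepsilon_T+16\sqrt{\frac{2(D-K)\ln(2/\beta)}{KT}}. \tag{11}$$

*Proof:* See Appendix B.

At the same learning rate, (9) is smaller than (3) whenever (3) applies and $T\ge2$. For example, take $K=1$, $d_{\max}=100$, and $T=2\times10^4$, as in the experiments of [4]. The second term is then about $0.46$ in (3) and $0.02$ in (9). By the Borel–Cantelli lemma, (11) also gives $\bar L_T\to\alpha$ almost surely.

### B. Adaptation to Unknown Delays

*Doubling PR-OCRC* uses one slot and proceeds in epochs $i=0,1,\dots$ as follows.

1. Run PR-OCRC afresh with window $m_i=2^i$, $k=1$, and $g=0$.
2. If block $j$ is the first block containing an admitted round with $d_t\ge m_i$, end the epoch after block $j+1$. The timeout has been observed by then.
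3. Evict any tracked round. Start the next epoch from the projection onto $[0,B]$ of the last threshold used.

**Theorem 2 (Unknown and unbounded delays).** *For every data sequence, every fixed delay sequence in $\{0,1,\dots,\infty\}$, and every $T\ge1$, doubling PR-OCRC satisfies*

$$\mathrm{RiskGap}(T)\le\frac B{\eta T}+\frac1T\min_{a\in\{1,2,\dots\}}\Big(16a+4\,\big|\{t\le T:d_t\ge a\}\big|\Big). \tag{12}$$

*The minimum in (12) is at most $16\big(1+\min\{\max_{t\le T}d_t,\ (\sum_{t\le T}d_t)^{1/2}\}\big)$.*

*Proof:* See Appendix C.

Thus, not knowing $d_{\max}$ costs at most a factor of four, and each outlying delay costs at most $4/T$.

### C. Scaling Law

**Theorem 3 (Optimality under arbitrary delays).** *Let Assumption 1(a) hold with $K\le d_{\max}$.*

*(i) For $0<\delta\le1/20$,*

$$\max\Big\{\frac D4,\ \frac{v^2D}{10K\delta\ln(1/\delta)}\Big\}\le\Gamma^\star(\delta)\le16\max\Big\{D,\ \frac D{K\delta}\Big\}. \tag{13}$$

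*The upper bound is achieved by PR-OCRC with $\eta=B\min\{1,K\delta\}/(12D)$.*

*(ii) If a policy is $\delta$-efficient with $\delta\le(D-K)/(4D)$, then, for every sufficiently large $T$, some label and delay sequences give*

$$\mathrm{RMSGap}(T)\ge\frac1{91}\sqrt{\frac{v(D-K)}{KT}}. \tag{14}$$

*Proof:* See Appendix D.

For a fixed efficiency level, the optimal risk gap is therefore $\Theta(d_{\max}/T)$ at every capacity. Additional slots have two other benefits. By (13), they allow the same gap with non-oracle sets in only an $O(1/K)$ fraction of the rounds. By (10) and (14), they reduce the fluctuation of the realized risk, whose $T^{-1/2}$ term disappears only at full capacity $K=D$.

## VI. Theoretical Results under Stochastic Delays

### A. Risk Guarantee

Define the *feedback time*

$$\tau_K(G)=\min_{m\ge1}\frac{m}{1-G(m)^{\min\{K,m\}}}. \tag{15}$$

The ratio is the window length times the expected number of batches of $\min\{K,m\}$ tracked rounds needed to obtain one feedback signal. For $K=1$, it is analogous to the optimal restart time of a Las Vegas algorithm [18].

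Let $\mu=\min\{m\ge1:G(m)\le1/2\}$, which is the median delay plus one. Taking $m=\mu$ in (15) and using Markov's inequality gives

$$\tau_K(G)\le2\mu\le4\,\mathbb E[d_t]+2.$$

**Theorem 4 (Risk bound under stochastic delays).** *Under Assumption 1(b), for every $K\ge1$, every data sequence, and every $T\ge1$, PR-OCRC with a window attaining (15) satisfies*

$$\mathrm{RiskGap}(T)\le\frac B{\eta T}+\frac{4\tau_K(G)}T. \tag{16}$$

*Proof:* See Appendix B.

### B. Adaptation to an Unknown Distribution

A *trial* with window $m$ admits one round and lasts exactly $m$ rounds. It succeeds if the feedback arrives within that time. *Piloted PR-OCRC* uses one slot and has three stages, with threshold $r_1$ in the first two.

1. For $m=1,2,4,\dots$, run two trials. Keep the first window $m$ for which at least one succeeds.
2. Run new trials with this window until two have succeeded. Let $Q$ be the number of trials used.
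3. Run PR-OCRC with this window, $k=1$, $g=0$, and learning rate $\eta(Q-1)$.

Stage 2 is Haldane's inverse sampling [19].

**Theorem 5 (Unknown delay distribution).** *Under Assumption 1(b) with $\mu<\infty$, for every data sequence and every $T\ge1$, piloted PR-OCRC satisfies*

$$\mathrm{RiskGap}(T)\le\frac B{\eta T}+\frac{84\mu}T.$$

*Proof:* See Appendix C.

### C. Scaling Law

**Theorem 6 (Optimality for every distribution).** *Under Assumption 1(b), for every $G$, every $K\ge1$, and $0<\delta\le1/4$,*

$$\frac{\tau_K(G)}{256}\le\Gamma^\star(\delta)\le\Big(4+\frac6\delta\Big)\tau_K(G).$$

*Proof:* See Appendix D.

Hence, at a fixed efficiency level, no eviction rule improves on a single well-chosen timeout by more than a constant factor.

## VII. Conclusion

One tracking slot suffices for OCRC to attain the optimal order $d_{\max}/T$ of the risk gap, even without prior knowledge of the delays. Under arbitrary delays, capacity governs the efficiency of the sets and the fluctuation of the realized risk. Under stochastic delays, the optimal order is $\tau_K(G)/T$.

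The guarantees concern data sequences fixed in advance, and they do not cover an environment that observes the tracking set. Future work includes that setting, the logarithmic factor in (13), and an empirical comparison with CA-OCRC.

## Appendix A: Proofs of Lemma 1, Lemma 2, and Proposition 1

Throughout the appendices, for a horizon $T$ we let $J=\lceil T/m\rceil$, restrict the sum defining $Z_J$ to $t\le T$, and set $Z_0=0$.

### A. Proof of Lemma 1

Over $m$ consecutive rounds, $\Phi$ increases by at most the integer $k$, and hence so does $\lfloor\Phi\rfloor$. Only admitted rounds among $t-m+1,\dots,t$ can be tracked in round $t$. This proves (i).

By (4), we have $\theta_i=(\theta_{i-1}+k/\kappa-U_i)\bmod1$, which is uniform given $U_0,\dots,U_{i-1}$. The phases are therefore i.i.d. The same identity recovers $U_i$ from $(\theta_{i-1},\theta_i)$, and $(\theta_{i-1},U_i)$ determines the ticks in segment $i$. This proves (ii).

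For a uniform $\theta$ and any real $a$, we have $\mathbb E\lfloor\theta+a\rfloor=a$. Since $\theta_{i-1}$ is independent of $U_i$, a subinterval of segment $i$ of length $\ell$ contains on average $\ell\,\mathbb E[k-\kappa U_i]/m=\ell p$ ticks. Splitting $(t-1,t]$ at the segment boundaries proves (iii). ∎

### B. Proof of Lemma 2

By induction on (6), $\rho_j$ is $\mathcal F_{j-2}$-measurable and $Z_j$ is $\mathcal F_j$-measurable. The losses in block $j$ are functions of $\rho_j$.

The admissions in block $j$ depend only on $\theta_{(j-1)\kappa},\dots,\theta_{j\kappa}$. Hence these admissions, the delays in block $j$, and $\mathcal F_{j-2}$ are mutually independent. Under Assumption 1(a), we have $w_t=A_t/p$, and the first claim in (7) follows.

Under Assumption 1(b), condition on $\mathcal F_{j-2}$ and on the admissions in block $j$. The variables $\mathbf 1\{d_t<m\}/N_j$ of the $n_j$ admitted rounds, with $0/0=0$, are exchangeable and sum to $\mathbf 1\{N_j\ge1\}$. Each therefore has mean $(1-g^{n_j})/n_j$. Thus $w_t$ has conditional mean $A_t/p$, whose expectation given $\mathcal F_{j-2}$ is one.

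Finally, the total weight of block $j$ is either zero or $n_j/(p(1-g^{n_j}))$. The ratio $(1-g^n)/n=(1-g)\,n^{-1}\sum_{l<n}g^l$ is nonincreasing in $n$. Since $n_j\le k$ and $k/p\le2m$, the total weight is at most $W$. ∎

### C. Proof of Proposition 1

Let $x_j=r_1+\eta\sum_{l\le j}Z_l$, so that $\rho_j=x_{j-1}-\eta Z_{j-1}$. Expanding $(x_j-r)^2$ gives

$$-Z_j(\rho_j-r)=\frac{(x_{j-1}-r)^2-(x_j-r)^2}{2\eta}+\frac\eta2Z_j^2+\eta Z_jZ_{j-1}.$$

Sum over $j$, use $2Z_jZ_{j-1}\le Z_j^2+Z_{j-1}^2$, and take expectations with Lemma 2 to obtain

$$\mathbb E\sum_{t\le T}(\alpha-L_t)(r_t-r)\le\frac{B^2}{2\eta}+\frac{3\eta}2\sum_{j\le J}\mathbb E[Z_j^2]. \tag{A-1}$$

By the Cauchy–Schwarz inequality, $Z_j^2\le W\sum_{t\in I_j,\,t\le T}w_t(L_t-\alpha)^2$. Lemma 2 then gives $\sum_j\mathbb E[Z_j^2]\le W\sum_{t\le T}\mathbb E[(L_t-\alpha)^2]$. Since $L_t^2\le L_t$, we have $(L_t-\alpha)^2\le v+(1-2\alpha)(L_t-\alpha)$, and (8) follows. ∎

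## Appendix B: Proofs of Theorem 1 and Theorem 4

### A. Bounding the Range of Threshold Iterates

Let $\Pi$ denote projection onto $[0,B]$.

**Lemma B-1.** *Run (6) with any nonnegative weights whose sum over each block is at most $W$. For every realization and every $T$, the quantity $\tilde r=r_1+\eta\sum_{t\le T}w_t(L_t-\alpha)$ satisfies $|\tilde r-\Pi(r_T)|\le2\eta W$. Consequently,*

$$\Big|\sum_{t\le T}w_t(L_t-\alpha)\Big|\le\frac B\eta+2W. \tag{B-1}$$

*Proof:* We have $|Z_l|\le W$, and $\tilde r=\rho_i+\eta\sum_{l=i-1}^JZ_l$ for every $1\le i\le J$.

Let $i\le J$ be the last index with $\rho_i\le B$, which exists because $\rho_1\le B$. For $l>i$, all losses in block $l$ vanish, so $Z_l\le0$. Thus $\tilde r\le B+2\eta W$. The last index with $\rho_i\ge0$ similarly gives $\tilde r\ge-2\eta W$. Taking $i=J$ gives $|\tilde r-r_T|\le2\eta W$.

Hence $\tilde r$ is within $2\eta W$ of $r_T$ and of some point of $[0,B]$. Since $\Pi(r_T)$ lies between these two points, the first claim follows. Inequality (B-1) follows from $|\Pi(r_T)-r_1|\le B$. ∎

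### B. Bounding the Expected Risk

By Lemma 2, $\mathbb E[w_t(L_t-\alpha)]=\mathbb E[L_t-\alpha]$. Therefore (B-1) gives $T\cdot\mathrm{RiskGap}(T)\le B/\eta+2W$. Substituting $W=2D$ proves (9), and substituting $W=2\tau_K(G)$ proves (16). ∎

### C. Bounding the Realized Risk

Here $m=D$, $k=K<m$, and $\kappa=\min\{K,m-K\}$. We may assume $T\ge m$, since otherwise $\varepsilon_T>1$.

Say that a centered variable $X$ has *proxy* $s$ if $\mathbb E e^{\lambda X}\le e^{\lambda^2s/2}$ for all real $\lambda$. This implies $\mathbb E X^2\le s$ and $\Pr[|X|>\sqrt{2s\ln(2/\beta)}]\le\beta$. We use three standard facts:

- A centered variable confined to an interval of length $\ell$ has proxy $\ell^2/4$ (Hoeffding's lemma [20]).
- Conditional proxies add along a martingale difference sequence.
- The sum of any two variables with proxies $s$ and $s'$ has proxy $2(s+s')$, by the Cauchy–Schwarz inequality.

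Let $c_t=(L_t-\alpha)\mathbf 1\{t\le T\}\in[-\alpha,1-\alpha]$ and $M_j=\sum_{t\in I_j}(w_t-1)c_t$. Condition on $\mathcal F_{j-2}$, which fixes $c_t$ for $t\in I_j$. For a segment $i$ of block $j$, let $V_i$ be the sum of $c_{\lceil x\rceil}$ over its ticks $x$. Then $pM_j=\sum_i(V_i-\mathbb E V_i)$.

By Lemma 1(ii), the $V_i$ with odd indices are independent, and so are those with even indices. Hence, if every $V_i$ is confined to an interval of length $\ell$, then $M_j$ has conditional proxy $\kappa\ell^2/(2p^2)\le2\kappa\ell^2m^2/K^2$.

*Case $K\le m/2$.* Here $\kappa=K$, and $\Phi$ increases by $1-U_i\le1$ on segment $i$. There is at most one tick, so we may take $\ell=1$. The proxy is at most $2m^2/K\le4m(m-K)/K$.

*Case $K>m/2$.* Here $\kappa=m-K$. On a segment, whose length is $b=m/\kappa$, the function $\Phi$ increases by $b-1-U_i>b-2$. The segment thus has more than $b-3$ ticks, all in distinct rounds, while it meets fewer than $b+2$ rounds. So $V_i$ equals a constant minus at most four terms $c_t$, and we may take $\ell=4$. The proxy is at most $32(m-K)m^2/K^2\le64m(m-K)/K$.

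Each $M_j$ is $\mathcal F_j$-measurable, so the odd blocks and the even blocks form two martingale difference sequences. Since $Jm\le2T$, the sum $\sum_{j\le J}M_j$ has proxy

$$2J\cdot\frac{64m(m-K)}K\le\frac{256\,T(m-K)}K.$$

Finally, $T(\bar L_T-\alpha)=\sum_{t\le T}w_t(L_t-\alpha)-\sum_jM_j$. Together with (B-1), this proves (10) and (11). ∎

## Appendix C: Proofs of Theorem 2 and Theorem 5

### A. Proof of Theorem 2

Let $\mathcal T_i$ be the set of rounds $t\le T$ in epoch $i$. Condition on the history before a nonempty epoch $i$. Its admission probability is $1/(2m_i)$, and its weights are $2m_iA_t\mathbf 1\{d_t<m_i\}$.

Consider an ideal run with the same phases and the weights $\bar w_t=2m_iA_t$. The two sets of weights agree except in the last two blocks of the completed epoch. By (6), those blocks do not affect any threshold used in the epoch. The ideal and actual runs therefore have the same thresholds and losses on $\mathcal T_i$.

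Block $j$ belongs to the epoch exactly when no round admitted in blocks $1,\dots,j-2$ has $d_t\ge m_i$. This event is in $\mathcal F_{j-2}$. Hence, whenever $f_t$ is bounded and $\mathcal F_{j-2}$-measurable for $t$ in block $j$,

$$\mathbb E\sum_{t\in\mathcal T_i}\bar w_tf_t=\mathbb E\sum_{t\in\mathcal T_i}f_t. \tag{C-1}$$

Let $r^{(i)}$ be the initial threshold of epoch $i$, and let $r^{(i+1)}$ be the projection of the last threshold used in $\mathcal T_i$. Lemma B-1 for the ideal run, with $W=2m_i$, gives

$$\Big|\sum_{t\in\mathcal T_i}\bar w_t(L_t-\alpha)-\frac{r^{(i+1)}-r^{(i)}}\eta\Big|\le4m_i.$$

Summing over the nonempty epochs and applying (C-1) with $f_t=L_t-\alpha$ yields

$$T\cdot\mathrm{RiskGap}(T)\le\frac B\eta+4\sum_im_i\Pr[\mathcal T_i\ne\emptyset]. \tag{C-2}$$

Fix $a\ge1$, and let $i^\star$ be the first index with $m_{i^\star}\ge a$. Then $\sum_{i\le i^\star}m_i<4a$. For $i\ge i^\star$, the set $\mathcal T_{i+1}$ is nonempty only if some admitted round in $\mathcal T_i$ has $d_t\ge a$. Since $m_{i+1}=2m_i$, identity (C-1) gives

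$$m_{i+1}\Pr[\mathcal T_{i+1}\ne\emptyset]\le\mathbb E\sum_{t\in\mathcal T_i}\bar w_t\mathbf 1\{d_t\ge a\}=\mathbb E\,\big|\{t\in\mathcal T_i:d_t\ge a\}\big|.$$

The epochs are disjoint, so the sum in (C-2) is at most $4a+|\{t\le T:d_t\ge a\}|$. This proves (12).

For the last claim, first take $a=1+\max_{t\le T}d_t$. Next, with $\Delta=\sum_{t\le T}d_t$, take $a=\max\{1,\lceil\sqrt\Delta/2\rceil\}$ and use $|\{t\le T:d_t\ge a\}|\le\Delta/a$. ∎

### B. Proof of Theorem 5

Write $q(m)=1-G(m)$. Let $M$ be the selected window, and let $\Sigma$ be the sum of the windows tried in Stage 1. Let $m^\star<2\mu$ be the smallest power of two that is at least $\mu$. A window $m\ge m^\star$ is rejected with probability at most $1/4$, so

$$\mathbb E\Sigma\le m^\star+\sum_{l\ge0}2^lm^\star4^{-l}\le6\mu.$$

A window that is tried is selected with probability at most $2q(m)$. Hence $\mathbb E[M/q(M)]\le2\,\mathbb E\Sigma\le12\mu$.

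Given $M$, and writing $q=q(M)$, we have $\Pr[Q=n\mid M]=(n-1)q^2(1-q)^{n-2}$. It follows that $\mathbb E[Q\mid M]=2/q$ and $\mathbb E[1/(Q-1)\mid M]=q$. The first two stages thus last $\mathbb E[2\Sigma+MQ]\le36\mu$ rounds on average, and each such round contributes at most one to $T\cdot\mathrm{RiskGap}(T)$.

Now condition on the first two stages. In Stage 3, the weights $2MA_t\mathbf 1\{d_t<M\}$ have conditional mean $q$ given $\mathcal F_{j-2}$, and their block sums are at most $2M$. By (B-1), the conditional expectation of $\sum(L_t-\alpha)$ over the Stage 3 rounds up to $T$ has absolute value at most

$$\frac1q\Big(\frac B{\eta(Q-1)}+4M\Big).$$

The expectation of this bound is at most $B/\eta+48\mu$. Adding $36\mu$ completes the proof. ∎

## Appendix D: Proofs of Theorem 3 and Theorem 6

We work on the binary instance. Let $u_t=\mathbf 1\{\mathcal C_t=\{0\}\}-\mathbf 1\{\mathcal C_t=\{1\}\}$, so that

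$$L_t=\mathcal L(\mathcal C_t,0)+u_tY_t,\qquad u_t\ge1-2\cdot\mathbf 1\{\mathcal C_t\ne\{0\}\}. \tag{D-1}$$

In the lower bounds, feedback reveals the label itself, which can only help the policy. A *transcript* consists of the policy's random seed and the feedback received. We use three observations.

- By averaging, $|\mathbb E\sum_{t\le T}(L_t-\alpha)|\le\Gamma$ also holds for random labels that are independent of the seed and the delays.
- For a $\delta$-efficient policy and any $n$, some interval $\mathcal I=\{t_0+1,\dots,t_0+n\}$ satisfies $\sum_{t\in\mathcal I}\Pr[\mathcal C_t\ne\{0\}]\le\delta n$ on the reference labels. We call such an interval *good*.
- If all delays equal $d_{\max}$, at most $K$ of any $D$ consecutive rounds deliver feedback, because all that do are tracked in the last of these rounds.

### A. Upper Bounds

Run PR-OCRC on the reference labels. Let $\gamma_j$ equal $\alpha$ if $\rho_j\ge B$, $1-\alpha$ if $\rho_j<0$, and $0$ otherwise. Block $j$ uses the oracle set exactly when $\gamma_j=0$. Otherwise, $\gamma_j\ge\min\{\alpha,1-\alpha\}>v$.

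The labels in block $j$ are independent of $\rho_j$, so, for $T=Jm$,

$$\mathbb E\sum_{t\le T}(\alpha-L_t)(r_t-B/2)\ge\frac{Bm}2\sum_{j\le J}\mathbb E\gamma_j. \tag{D-2}$$

*Theorem 6.* Write $\tau=\tau_K(G)$, so that $W=2\tau$. Combining (D-2), (8), and (16) gives $\limsup_JJ^{-1}\sum_j\mathbb E\gamma_j\le6\eta\tau v/B$. Thus $\eta=\delta B/(6\tau)$ makes the policy $\delta$-efficient, and (16) gives $\Gamma\le(4+6/\delta)\tau$.

*Theorem 3(i).* Condition on $\rho_j$. If $\gamma_j=0$, independence of the labels shows that $Z_j^2$ has mean $vm/p\le2vm^2/K$. Otherwise, $Z_j^2\le2m\gamma_j\sum_{t\in I_j}w_t$, whose mean is $2m^2\gamma_j$. Substituting these bounds and (D-2) into (A-1) yields

$$\Big(\frac{Bm}2-3\eta m^2\Big)\sum_{j\le J}\mathbb E\gamma_j\le\frac{B^2}{2\eta}+\frac{3\eta vm^2J}K.$$

For the stated $\eta$, the factor on the left is at least $Bm/4$. Therefore $\limsup_JJ^{-1}\sum_j\mathbb E\gamma_j\le12\eta vm/(KB)\le v\delta$, and the policy is $\delta$-efficient. By (9), $\Gamma\le12D/\min\{1,K\delta\}+4D$, which implies the upper bound in (13). ∎

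### B. Lower Bounds from a Change Point

Let $\delta\le1/4$, and take a good interval $\mathcal I$ of length $n$. By (D-1), the reference run has $\sum_{t\in\mathcal I}\mathbb Eu_t\ge n/2$.

Couple this run with two others that have the same seed, delays, and earlier labels, and whose labels on $\mathcal I$ are all one and all zero, respectively. Let $E$ be the event that no feedback from $\mathcal I$ is received before the last prediction in $\mathcal I$.

On $E$, the three runs output the same sets, so the cumulative losses of the two new runs differ by $\sum_{t\in\mathcal I}u_t$. Off $E$, the difference is at least $-n\ge\sum_{t\in\mathcal I}u_t-2n$. Therefore

$$2\Gamma\ge n/2-2n\Pr[E^c]. \tag{D-3}$$

*Theorem 3(i), first term.* With all delays equal to $d_{\max}$ and $n=D$, the event $E$ is certain. Hence $\Gamma\ge D/4$.

*Theorem 6.* Take $n=\lceil\tau/32\rceil$. For $1\le a\le n-1$, write $q(a)=1-G(a)$ and $k_a=\min\{K,a\}$. The inequality $(1-x)^k\le1/(1+kx)$ and definition (15) give

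$$\frac{k_aq(a)}{1+k_aq(a)}\le1-G(a)^{k_a}\le\frac a\tau\le\frac12.$$

It follows that $q(a)\le2a/(\tau k_a)\le(2/\tau)(1+a/K)$.

Consider a blind run in which all feedback from $\mathcal I$ is withheld. If this produces a history that is impossible under $G$, extend the policy in any way that respects the capacity. For $t\in\mathcal I$, let $a_t$ be the number of rounds up to $t_0+n-1$ during which the blind run tracks $t$.

The $a_t$ are independent of the delays in $\mathcal I$. At most $n-1$ of them are nonzero, each is at most $n-1$, and their sum is at most $K(n-1)$. If $d_t\ge a_t$ for all $t\in\mathcal I$, induction over rounds shows that the actual runs follow the blind run, so $E$ holds. Hence

$$\Pr[E^c]\le\mathbb E\sum_{t\in\mathcal I:\,a_t\ge1}q(a_t)\le\frac{4(n-1)}\tau\le\frac18.$$

By (D-3), $\Gamma\ge n/8\ge\tau/256$. ∎

### C. Lower Bound from a Small Drift

We prove the second lower bound in (13). Let all delays equal $d_{\max}$, and set

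$$\epsilon=10\delta\le\tfrac12,\qquad s=\ln(1/\delta)>1,\qquad h=1+\Big\lfloor\frac{8v^2}{Ks\epsilon^2}\Big\rfloor,\qquad n=hD.$$

Choose $\alpha'\in[0,1]$ with $|\alpha'-\alpha|=\epsilon$. Take a good interval $\mathcal I$ of length $n$, and let $\mathbb E'$ denote expectation when the labels on $\mathcal I$ are instead i.i.d. Bernoulli$(\alpha')$.

Only the first $(h-1)D$ rounds of $\mathcal I$ can deliver feedback before its last prediction, so at most $K(h-1)$ of its labels are revealed by then. The likelihood ratio $\Lambda$ of that transcript is the product, over these labels, of

$$\lambda(Y_t)=1+(\alpha'-\alpha)(Y_t-\alpha)/v.$$

Under the reference law, each newly revealed label is Bernoulli$(\alpha)$ given the past. By Hoeffding's lemma,

$$\mathbb E[\lambda(Y_t)^s]\le\mathbb E\,e^{s(\lambda(Y_t)-1)}\le e^{s^2\epsilon^2/(8v^2)}.$$

The choice of $h$ then gives $\mathbb E[\Lambda^s]\le e^s$.

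Let $f\in[0,1]$ be the fraction of rounds in $\mathcal I$ with $\mathcal C_t\ne\{0\}$. By Hölder's inequality,

$$\mathbb E'f=\mathbb E[\Lambda f]\le e\,(\mathbb Ef)^{1-1/s}\le e^2\delta.$$

Since $L_t=Y_t$ whenever $\mathcal C_t=\{0\}$, we obtain

$$2\Gamma\ge\Big|\mathbb E'\sum_{t\in\mathcal I}(L_t-\alpha)\Big|\ge(10-e^2)\,\delta n\ge2.6\,\delta\cdot\frac{8v^2D}{100Ks\delta^2}.$$

Hence $\Gamma\ge v^2D/(10K\delta s)$. ∎

### D. Lower Bound on the Realized Risk

Let all delays equal $d_{\max}$, and let $T\ge D$ be large enough that $\sum_{t\le T}\Pr[\mathcal C_t\ne\{0\}]\le\delta T$ on the reference labels. Let $H$ be the transcript at the end of round $T$, and let $\mathcal U$ be the set of rounds $t\le T$ whose feedback has not been received. At most $K\lceil(T-d_{\max})/D\rceil\le KT/D$ labels have been revealed.

Write $\mathbb E_x$ for expectation under i.i.d. Bernoulli$(x)$ labels, and $P_x$ for the corresponding law of $H$. Put $R=\sum_{t\le T}(L_t-\alpha)$ and $V=\sum_{t\in\mathcal U}u_t$. By (D-1),

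$$\mathbb E_\alpha V\ge\Big(\frac{D-K}D-2\delta\Big)T\ge\frac{(D-K)T}{2D}.$$

Given $H$, the labels in $\mathcal U$ remain i.i.d. Bernoulli$(x)$. Hence, for a function $\psi$ that does not depend on $x$,

$$\mathbb E_x[R\mid H]=\psi(H)+xV,\qquad \mathrm{Var}_\alpha(R\mid H)=v\sum_{t\in\mathcal U}u_t^2\ge vV. \tag{D-4}$$

*Case $K\ge D/2$.* By (D-4), $\mathbb E_\alpha R^2\ge v(D-K)T/(2D)\ge v(D-K)T/(4K)$.

*Case $K<D/2$.* Here $\mathbb E_\alpha V\ge T/4$. Choose $\alpha'\in[0,1]$ with $|\alpha'-\alpha|=\epsilon:=\sqrt{vD/(32KT)}<1/2$. Each revealed label contributes at most $\epsilon^2/v$ to the relative entropy, so the chain rule gives $\mathrm{KL}(P_{\alpha'}\|P_\alpha)\le1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$. Using (D-4), Jensen's inequality, and $|V|\le T$, we obtain

$$\mathbb E_\alpha|R|+\mathbb E_{\alpha'}|R|\ge\epsilon\int|V|\,\min\{dP_\alpha,dP_{\alpha'}\}\ge\epsilon\Big(\frac T4-\frac T8\Big).$$

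One of the two laws thus has $\sqrt{\mathbb ER^2}\ge\epsilon T/16\ge\sqrt{vDT/K}/91$.

In both cases, some deterministic label sequence has a second moment at least as large as the average. Dividing by $T$ proves (14). ∎
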